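# High-Precision Lewis Weights via Double Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $p\ge4$, Song [Son26] proved that $O(p\log(mp)+\sqrt p\log(1/\epsilon))$ exact leverage-score computations suffice to find an $\epsilon$-estimate of the $\ell_p$-Lewis weights of a matrix with $m$ rows. We give a short, elementary proof of this theorem, with the explicit count $\lceil5p\log(mp)\rceil+\lceil2\sqrt p\log(1/\epsilon)\rceil+1$. Our algorithm starts with the fixed-point iteration analyzed by Padmanabhan [Pad26]. It then passes the Cohen–Peng map through two running averages. Up to a quadratic remainder, the resulting error recurrence factors into two damped rotations, so the accelerated rate follows from the triangle inequality. The argument needs no log-determinant potential, relative smoothness, constraint box, or restarts.

## 1 Introduction

Lewis weights [Lew78] are the $\ell_p$ counterpart of leverage scores. They are used for row sampling [CP15] and in barriers for linear programming [LS19]. A basic question is how many leverage-score computations are needed to approximate all of them within a factor $1\pm\epsilon$. Cohen and Peng [CP15] gave a fixed-point map that solves this problem for $p<4$, where the map is a contraction.

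For $p\ge4$, nearly dimension-free bounds first came from convex optimization. Fazel, Lee, Padmanabhan, and Sidford [FLPS22] achieved a cubic dependence on $p$, and Gribling, Sidford, and Zhang [GSZ26] a quadratic one. Song [Son26] obtained $O(p\log(mp)+\sqrt p\log(1/\epsilon))$ with two phases. The first minimizes a matrix potential while controlling its curvature along every step. The second runs a restarted accelerated Bregman method on a vector potential restricted to a box.

Padmanabhan [Pad26] then showed that iterating the defining equation, as in Lee's thesis [Lee16], contracts the Kullback–Leibler divergence by a factor $1-2/p$. This gives $O(p\log(mp/\epsilon))$ rounds by a very short argument. The same rate was found independently by Li Chen (as reported in [Pad26]) and by Chu and Li [CL26]. These results can replace Song's first phase, but they do not give the term $\sqrt p\log(1/\epsilon)$. To our knowledge, the only existing proof of that term is the one through the box and the Bregman method [Son26, Lemmas 3.3 and 4.10–4.12].

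### 1.1 Our result

Table 1: Leverage-score rounds for an $\epsilon$-estimate when $p\ge4$.

| Year | Authors | Reference | Bound |
|---|---|---|---|
| 2022 | Fazel, Lee, Padmanabhan, and Sidford | [FLPS22] | $O(p^3\log(mp/\epsilon))$ |
| 2026 | Gribling, Sidford, and Zhang | [GSZ26] | $O(p^2\log(mp/\epsilon))$ |
| 2026 | Song | [Son26] | $O(p\log(mp)+\sqrt p\log(1/\epsilon))$ |
| 2026 | Padmanabhan; Chu and Li | [Pad26, CL26] | $O(p\log(mp/\epsilon))$ |
| 2027 | This paper (new proof) | Theorem 1.1 | $5p\log(mp)+2\sqrt p\log(1/\epsilon)+3$ |

We reprove Song's theorem in the same model and for the same range of parameters.

**Theorem 1.1** (Informal version of Theorem 4.2)**.** *Let $p\ge4$ and $0<\epsilon\le1$, and let $A\in\mathbb R^{m\times n}$ have rank $n$ and nonzero rows. Then $O(p\log(mp)+\sqrt p\log(1/\epsilon))$ adaptive calls to an exact leverage-score oracle suffice to compute an $\epsilon$-estimate of the $\ell_p$-Lewis weights of $A$.*

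The new part is the accelerated phase. Its update is two convex combinations, and its analysis is one second-order expansion (Lemma 4.4) followed by one induction (Lemma 4.5). The first phase is Padmanabhan's, and we include its proof in full. Beyond elementary inequalities and linear algebra, we quote only Pinsker's inequality and the fact that Lewis weights are well defined.

## 2 Technique Overview

**One error measure.** We choose coordinates in which the Gram matrix $A^\top\mathrm{Diag}(v)A$ equals $I$ at the solution. Each stage of the proof is a statement about the Frobenius norm of $A^\top\mathrm{Diag}(v)A-I$. We never need the individual coordinates of $v$ to be accurate, so very small Lewis weights cause no difficulty.

**Global entrance.** We keep the two-phase layout of [Son26]. The first phase converges linearly, so making the error inverse-polynomial in $m$ and $p$ costs only $O(p\log(mp))$ rounds. The second phase can therefore afford a crude bound on the nonlinear terms.

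**Double averaging.** Let $\Phi$ be the Cohen–Peng map. The update of [GSZ26], which is also used in Song's first phase, is a running average of the values of $\Phi$. We average twice:
$$z\leftarrow(1-\kappa)z+\kappa\,\Phi(v),\qquad v\leftarrow(1-\kappa)v+\kappa z,\qquad\kappa=1/\sqrt p.$$
This is Polyak's heavy-ball method [Pol64] with a particular choice of parameters. Writing momentum as an average is a known device; see, for example, [SGD21]. With our parameters, every query is a convex combination of positive vectors. It is therefore a legal oracle input, and no projection is needed.

**Two damped rotations.** On Gram matrices, the derivative of $\Phi$ at the solution is $-(p/2-1)\mathcal T$. Here $\mathcal T$ is the fourth-moment operator of [Son26], which we need only at the solution, where its norm is easily seen to be at most one. All characteristic roots of the linearized recurrence then have modulus exactly $1-\kappa$. Local acceleration of the heavy-ball method by linearization goes back to [Pol64], and a non-asymptotic version appears in [WLA21]. We prove what we need directly, by factoring the recurrence with a unitary operator.

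## 3 Preliminaries

Logarithms are natural, and $\mathbf 1$ is the all-ones vector. Products, quotients, powers, and inequalities of vectors are taken entry by entry. We equip $\mathbb C^{n\times n}$ with the inner product $\langle X,Y\rangle:=\mathrm{tr}[X^*Y]$. Its norm $\|X\|_{\mathrm F}$ is at least the operator norm.

Call $A\in\mathbb R^{m\times n}$ *non-degenerate* if it has rank $n$ and all its rows $a_1^\top,\dots,a_m^\top$ are nonzero. For such an $A$ and for $v\in\mathbb R^m_{>0}$, put
$$N(v):=\sum_{i=1}^m v_ia_ia_i^\top,\qquad q_i(v):=a_i^\top N(v)^{-1}a_i>0.$$

**Definition 3.1** (Oracle model [Son26])**.** *An algorithm knows $m,n,p,\epsilon$ and has no direct access to $A$. In one round it submits a vector $v\in\mathbb R^m_{>0}$ and receives $\mathcal O_A(v):=v\,q(v)$. Exact real arithmetic between rounds is free, including powers, logarithms, and ceilings.*

One round thus reveals $q(v)=\mathcal O_A(v)/v$. The entries of $\mathcal O_A(v)$ are the leverage scores of $\mathrm{Diag}(v)^{1/2}A$. They form the diagonal of a rank-$n$ orthogonal projection, so they are at most $1$ and sum to $n$.

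**Definition 3.2** (Lewis weights and estimates)**.** *The $\ell_p$-Lewis weights of $A$ are the entries of the unique $w\in\mathbb R^m_{>0}$ with $w=\mathcal O_A(w^{1-2/p})$; see [Lew78] and [LS19, Lemma 22]. An $\epsilon$-estimate is a positive vector $\widehat w$ with $(1-\epsilon)w\le\widehat w\le(1+\epsilon)w$.*

**Fact 3.3** (Pinsker's inequality [CT06, Lemma 11.6.1], rescaled)**.** *If $u,w\in\mathbb R^m_{>0}$ each have entries summing to $n$, then $\|u-w\|_1^2\le2n\sum_iw_i\log(w_i/u_i)$.*

## 4 Fixed-point entrance and double averaging

Subsection 4.1 fixes coordinates, and Subsection 4.2 deduces the theorem from four lemmas. Those lemmas are proved in Subsections 4.3–4.6.

### 4.1 Matrix formulation

Fix a non-degenerate $A$ and $p\ge4$, and let $w$ be the vector of Lewis weights.

**Definition 4.1** (Parameters)**.** *Let $\theta:=1-2/p$, $\beta:=p/2-1\ge1$, $\kappa:=1/\sqrt p$, and $r:=1-\kappa\ge1/2$.*

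Replacing $A$ by $AB$ for an invertible $B$ does not change $q$, so it changes neither the oracle nor $w$. Taking $B=N(w^\theta)^{-1/2}$, we may assume in the analysis that $N(w^\theta)=I$. The equation defining $w$ then reads $\|a_i\|_2^2=w_i^{1-\theta}$. Set
$$e_i:=\frac{a_i}{\|a_i\|_2},\qquad P_i:=e_ie_i^\top,\qquad d_i(v):=e_i^\top N(v)^{-1}e_i,\qquad X(v):=N(v)-I.$$
Then $\|P_i\|_{\mathrm F}=\mathrm{tr}[P_i]=1$, and
$$\sum_iw_iP_i=I,\qquad N(v)=\sum_iv_iw_i^{1-\theta}P_i,\qquad q_i(v)=w_i^{1-\theta}d_i(v).\tag{1}$$
In this notation, the Cohen–Peng map is $v\mapsto q(v)^\beta$.

### 4.2 Main algorithm and theorem

**Algorithm 1** Lewis weights by double averaging

1. $T_1\leftarrow\lceil5p\log(mp)\rceil$, $\quad T_2\leftarrow\lceil2\sqrt p\log(1/\epsilon)\rceil$, $\quad u^{(0)}\leftarrow(n/m)\mathbf 1$
2. **for** $t=0,\dots,T_1-1$ **do** ▷ Lemma 4.3
   - $u^{(t+1)}\leftarrow\mathcal O_A\big((u^{(t)})^\theta\big)$
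3. $v^{(0)}\leftarrow(u^{(T_1)})^\theta$, $\quad z^{(0)}\leftarrow v^{(0)}$
4. **for** $t=0,\dots,T_2-1$ **do** ▷ Lemma 4.5
   - $z^{(t+1)}\leftarrow rz^{(t)}+\kappa\,q(v^{(t)})^\beta$
   - $v^{(t+1)}\leftarrow rv^{(t)}+\kappa z^{(t+1)}$
5. **return** $\widehat w\leftarrow q(v^{(T_2)})^{p/2}$ ▷ Lemma 4.6

**Theorem 4.2** (Formal version of Theorem 1.1)**.** *Let $A\in\mathbb R^{m\times n}$ be non-degenerate, $p\ge4$, and $0<\epsilon\le1$. In the model of Definition 3.1, Algorithm 1 returns an $\epsilon$-estimate of the $\ell_p$-Lewis weights of $A$ after*
$$\lceil5p\log(mp)\rceil+\lceil2\sqrt p\log(1/\epsilon)\rceil+1$$
*rounds.*

*Proof.* All vectors in the algorithm are positive, so all queries are legal. Each loop iteration takes one round, and so does the last line. Lemma 4.3 and $n\le m$ give
$$\|X(v^{(0)})\|_{\mathrm F}\le\frac{m}{(mp)^5}\le\frac1{np^5}.$$
Hence Lemma 4.5 applies, and
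$$\|X(v^{(T_2)})\|_{\mathrm F}\le\frac{\exp(-\kappa T_2/2)}{np^3}\le\frac\epsilon p.$$
By Lemma 4.6, $\widehat w$ is an $\epsilon$-estimate. □

### 4.3 Global entrance

The next lemma is due to Padmanabhan [Pad26, Section 2.1]. We give her contraction argument in the coordinates of Eq. (1).

**Lemma 4.3** (Fixed-point phase)**.** *For $0\le t\le T_1$, we have $\|X((u^{(t)})^\theta)\|_{\mathrm F}\le m\exp(-t/p)$.*

*Proof.* Let $K(u):=\sum_iw_i\log(w_i/u_i)$. Fix $u:=u^{(t)}$, and write $N:=N(u^\theta)$ and $d_i:=d_i(u^\theta)$. Both $u$ and $w$ have entries summing to $n$. By Eq. (1), the vector $u^+:=\mathcal O_A(u^\theta)$ has entries $u_i^\theta w_i^{1-\theta}d_i$. Therefore
$$K(u^+)-\theta K(u)=\sum_iw_i\log\frac1{d_i}\le\sum_iw_i(e_i^\top Ne_i-1)=\mathrm{tr}[N]-n=\sum_iu_i^\theta w_i^{1-\theta}-n\le0.$$
The second step combines $\log x\le x-1$ with the Cauchy–Schwarz bound $1\le(e_i^\top Ne_i)(e_i^\top N^{-1}e_i)$. The third and fourth come from Eq. (1). The last is the AM–GM inequality $u_i^\theta w_i^{1-\theta}\le\theta u_i+(1-\theta)w_i$.

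Since $w_i\le1$, we have $K(u^{(0)})\le n\log(m/n)\le m/2$, and so $K(u)\le\theta^tm/2$. Finally, $u_i^\theta w_i^{1-\theta}$ lies between $u_i$ and $w_i$. Eq. (1) and Fact 3.3 now give
$$\|X(u^\theta)\|_{\mathrm F}\le\sum_i|u_i^\theta w_i^{1-\theta}-w_i|\le\|u-w\|_1\le\sqrt{nm\,\theta^t}\le m\exp(-t/p).\qquad\square$$

### 4.4 Local linearization

Define an operator on $\mathbb C^{n\times n}$ by
$$\mathcal T(X):=\sum_iw_i\langle P_i,X\rangle P_i.$$
It describes the first-order effect of the Cohen–Peng map on the error. The computation in part (a) below also appears, at a different point, in the proof of [Son26, Lemma 4.9].

**Lemma 4.4** (Linearization)**.**

*(a) The operator $\mathcal T$ is self-adjoint, with eigenvalues in $[0,1]$.*

*(b) If $v\in\mathbb R^m_{>0}$ and $s:=\|X(v)\|_{\mathrm F}\le1/p$, then*
$$\big\|X(q(v)^\beta)+\beta\,\mathcal T(X(v))\big\|_{\mathrm F}\le np^2s^2.$$

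*Proof.* **Part (a).** The operator is a positive combination of the orthogonal projections $X\mapsto\langle P_i,X\rangle P_i$, so it is self-adjoint and positive semidefinite. By Cauchy–Schwarz and Eq. (1),
$$\langle X,\mathcal T(X)\rangle=\sum_iw_i|e_i^\top Xe_i|^2\le\sum_iw_i\|Xe_i\|_2^2=\|X\|_{\mathrm F}^2.$$

**Part (b).** Write $X:=X(v)$ and $d_i(v)=1+h_i$. Since $(1-\theta)(\beta+1)=1$, Eq. (1) gives
$$X(q(v)^\beta)+\beta\,\mathcal T(X)=\sum_iw_i\Big[(1+h_i)^\beta-1+\beta e_i^\top Xe_i\Big]P_i.$$
As $\sum_iw_i=n$, it suffices to bound each bracket by $p^2s^2$ in absolute value.

The matrix $(I+X)^{-1}$ has operator norm at most $2$, and
$$(I+X)^{-1}-I=-X(I+X)^{-1}=-X+X^2(I+X)^{-1}.$$
Hence $|h_i|\le2s$ and $|h_i+e_i^\top Xe_i|\le2s^2$. Because $\beta\ge1$ and $|\beta h_i|\le1$, we also have
$$1+\beta h_i\le(1+h_i)^\beta\le\exp(\beta h_i)\le1+\beta h_i+\beta^2h_i^2.$$
Each bracket therefore has absolute value at most $4\beta^2s^2+2\beta s^2=(p-2)(p-1)s^2\le p^2s^2$. □

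### 4.5 Acceleration by double averaging

**Lemma 4.5** (Averaging phase)**.** *If $\|X(v^{(0)})\|_{\mathrm F}\le1/(np^5)$, then for $0\le t\le T_2$,*
$$\|X(v^{(t)})\|_{\mathrm F}\le\delta_t:=\frac{(1-\kappa/2)^t}{np^3}.$$

*Proof.* Put $v^{(-1)}:=v^{(0)}$, so that $\kappa z^{(t)}=v^{(t)}-rv^{(t-1)}$ for all $t\ge0$. Eliminating $z$ from the update gives
$$v^{(t+1)}=2rv^{(t)}-r^2v^{(t-1)}+\kappa^2q(v^{(t)})^\beta.$$
The three coefficients sum to $1$, and the map $v\mapsto X(v)$ is affine. With $X_t:=X(v^{(t)})$ and $R_t:=X(q(v^{(t)})^\beta)+\beta\,\mathcal T(X_t)$, it follows that
$$X_{t+1}=(2r-\kappa^2\beta\,\mathcal T)X_t-r^2X_{t-1}+\kappa^2R_t.\tag{2}$$

We now factor this recurrence. By Lemma 4.4(a), every eigenvalue $\lambda$ of $\mathcal T$ satisfies $0\le\kappa^2\beta\lambda\le1/2\le2r$. Thus $2r-\kappa^2\beta\lambda=2r\cos\varphi_\lambda$ for some real angle $\varphi_\lambda$. Let $\mathcal U$ act on the $\lambda$-eigenspace of $\mathcal T$ as multiplication by $\exp(\mathrm i\varphi_\lambda)$. Then $\mathcal U$ is unitary, and
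$$2r-\kappa^2\beta\,\mathcal T=r(\mathcal U+\mathcal U^{-1}).$$
Define $Y_t:=(X_t-r\,\mathcal UX_{t-1})/\kappa$. Eq. (2) becomes
$$Y_{t+1}=r\,\mathcal U^{-1}Y_t+\kappa R_t,\qquad X_{t+1}=r\,\mathcal UX_t+\kappa Y_{t+1}.\tag{3}$$

We show by induction that $\|X_t\|_{\mathrm F}\le\delta_t$ and $\|Y_t\|_{\mathrm F}\le\delta_t/2$. For $t=0$, both follow from the hypothesis, since $\|Y_0\|_{\mathrm F}\le2\sqrt p\,\|X_0\|_{\mathrm F}$ and $4\sqrt p\le p^2$. Suppose they hold at time $t$. Since $\delta_t\le1/(np^3)\le1/p$, Lemma 4.4(b) gives
$$\|R_t\|_{\mathrm F}\le np^2\delta_t^2\le\delta_t/p\le\delta_t/4.$$
Unitary operators preserve the norm, so Eq. (3) yields
$$\|Y_{t+1}\|_{\mathrm F}\le(1-\kappa)\frac{\delta_t}2+\kappa\frac{\delta_t}4=\frac{\delta_{t+1}}2,\qquad\|X_{t+1}\|_{\mathrm F}\le(1-\kappa)\delta_t+\kappa\frac{\delta_t}2=\delta_{t+1}.\qquad\square$$

### 4.6 Output recovery

We finish with the usual output rule, also used in [GSZ26, Son26, Pad26].

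**Lemma 4.6** (From the Gram matrix to the weights)**.** *If $v\in\mathbb R^m_{>0}$ and $\|X(v)\|_{\mathrm F}\le\epsilon/p$ with $0<\epsilon\le1$, then $q(v)^{p/2}$ is an $\epsilon$-estimate.*

*Proof.* The eigenvalues of $N(v)$ lie in $[1-\epsilon/p,\,1+\epsilon/p]$, so $1-\epsilon/p\le d_i(v)\le(1-\epsilon/p)^{-1}$. By Bernoulli's inequality, $(1-\epsilon/p)^{p/2}\ge1-\epsilon/2$. Together with Eq. (1), this shows
$$1-\frac\epsilon2\le d_i(v)^{p/2}=\frac{q_i(v)^{p/2}}{w_i}\le\frac1{1-\epsilon/2}\le1+\epsilon.\qquad\square$$
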